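\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\calS}{\mathcal S}
\newcommand{\calE}{\mathcal E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{Counting the False Positives of Optimal Decision Stumps under Log-Concave Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Klusowski and Tian proposed to rank predictor variables by the impurity reduction of an optimal decision stump. Their guarantees require either a Gaussian linear model or independence between the relevant and irrelevant variables. We ask how many irrelevant variables can outrank a relevant one when neither holds, and we answer this up to constant factors for log-concave designs. Let $\lambda$ be the largest eigenvalue of the ordinary correlation matrix. If the response has a bounded moment of any order above two, the $k$th largest impurity reduction is $O(\sqrt{\lambda/k})$. A variable with signal $\delta$ is therefore outranked by $O(\lambda/\delta^2)$ others, whatever the dimension. This order is attained by a linear model in which correlation screening makes no mistakes, whereas Gaussian designs allow only $O(\lambda/\delta)$. Requiring each daughter node to hold a fixed fraction of the data restores the Gaussian order. The upper bounds come from a dimension-free exponential inequality for sums of arbitrary bounded measurable functions of the coordinates of a log-concave vector.
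\end{abstract}

\section{Introduction}

When a study records far more variables than it can examine in detail, a common first step is to score each variable separately and keep those at the top of the list. The value of this step depends on how long the list must be. A variable with no effect on the response can score well because it depends on one that has an effect, and each such variable pushes the weaker signals further down.

For Sure Independence Screening (SIS) \cite{FL}, which scores by correlation, the accounting is simple. The squared correlations of the variables with any response add up to at most $\lambda$, the largest eigenvalue of the correlation matrix of the design. Hence at most $\lambda/\delta$ of them exceed $\delta$.

\subsection{Tree based screening procedures}

Decision trees supply nonlinear scores. DSTUMP \cite{KABT} uses the impurity reduction from a median split. The Single-level Decrease in Impurity (SDI) of Klusowski and Tian \cite{KT} uses the split that CART \cite{BFOS} would choose. They show that SDI behaves like SIS in Gaussian linear models. They also show that it recovers the support of a nonparametric model under \emph{partial orthogonality}, that is, when the irrelevant variables are independent of the relevant ones. Sharper recovery results for independent designs appear in \cite{BHS}.

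\subsection{The elbow plot}

When partial orthogonality fails, \cite{KT} recommend plotting the impurity reductions in decreasing order and cutting at an elbow. They support this with simulations. They also observe that the conditions which other nonparametric methods place on the dependence concern a matrix of basis functions and are hard to relate to the law of the predictors. This raises the question of whether the ordinary correlation matrix forces the plot to fall at all.

\subsection{New contributions}

We address two questions.
\begin{itemize}
\item How fast must the ranked impurity reductions decay, given only $\lambda$?
\item Does optimizing the split point create false positives?
\end{itemize}
For arbitrary designs there need be no decay, even if $\lambda=1$. We work with log-concave designs, which include Gaussian vectors, uniform distributions on convex bodies, and linear mixtures of independent uniform, exponential or logistic sources. Suppose each daughter node must contain a fraction $\alpha\ge0$ of the data, so that $\alpha=0$ is SDI. We show that the worst case for the $k$th largest impurity reduction is of order
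\begin{equation}\label{profile}
\min\Big\{1,\ \sqrt{\frac{\lambda}{k}},\ \frac{\lambda}{\alpha k}\Big\}.
\end{equation}
The upper bound holds for every regression function with slightly more than two moments. It needs no sparsity, additivity or smoothness. With exactly two moments, the SDI scores need not decay. The lower bound is attained by a bounded linear model. For signals of size $1/s$ and bounded $\lambda$, SDI may thus need a list of order $s^2$ where SIS needs order $s$, and it never needs more. The excess is due entirely to unbalanced splits.

Our main tool is Theorem \ref{concentration}. It says that sums of bounded functions of the coordinates of an isotropic log-concave vector concentrate at the scale of Hoeffding's inequality, with exponential tails, however irregular the functions are.

\subsection{Organization}

Section \ref{setup} gives the setting and prior art, and Section \ref{prelim} the two probabilistic tools. Section \ref{linear} proves the lower bounds and Section \ref{general} states the upper bounds. Section \ref{compare} compares SDI with other methods, and Section \ref{conclusion} concludes. The longer proofs are in the appendix.

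\section{Setup and algorithm}\label{setup}

\subsection{Notation}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\rho$ for correlation. For probability measures on $\R$, we let $\|\nu-\mu\|_1=\sup_{|h|\le1}\int h\,d(\nu-\mu)$. It makes no difference whether $h$ ranges over measurable or continuous functions. We use the convention $1/0=\infty$.

\subsection{Learning setting}

We observe $n\ge2$ independent copies of $(\bX,Y)$, where $\bX=(X_1,\dots,X_p)$, $Y=g(\bX)+\varepsilon$ and $\E[\varepsilon\mid\bX]=0$. The function $g$ depends on the \emph{relevant} variables, indexed by $\calS$. The marginal projections are $f_j=\E[Y\mid X_j]$. The largest eigenvalue of the correlation matrix of $\bX$ is $\lambda\ge1$. With $\bar g=g(\bX)-\E g(\bX)$ and $\sigma_g^2=\E\bar g^2>0$, we measure the size of $g$ by
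$$
\calE=\E\big[\bar g^2\log(e+\bar g^2/\sigma_g^2)\big].
$$

\subsection{Prior art}

Bounds on the size of a screened model are given in \cite{FS} for generalized linear models and in \cite[Theorem 2]{FFS} for Nonparametric Independence Screening (NIS). The latter involves the largest eigenvalue of the Gram matrix of all spline basis functions of all variables. Guo and Zhang \cite{GZ} show that nonlinear transformations of the coordinates cannot increase $\lambda$ for pairwise Gaussian vectors, or for certain designs built from sums of i.i.d.\ variables. Since $\sum_j\Var(f_j)=\Cov(g,\sum_jf_j)$, it follows for those designs that
\begin{equation}\label{gaussian}
\sum_j\Var(f_j)\le\lambda\sigma_g^2.
\end{equation}
We will see that \eqref{gaussian} fails for log-concave designs, with any constant.

Lipschitz functions of a log-concave vector are controlled by the Kannan--Lov\'asz--Simonovits (KLS) conjecture, proofs of which appeared in 2026 \cite{BKL,BK}. Stumps are not Lipschitz, and smoothing them is costly. For the number of coordinates below a threshold, Bobkov and G\"otze \cite{BG} obtain fluctuations of order $p^{2/3}$ from a logarithmic Sobolev inequality, rather than $p^{1/2}$. The closest result we know to Theorem \ref{concentration} is due to Klartag \cite[Corollary 4]{K09}. It bounds the variance of a sum of bounded even functions of the coordinates, for a convex body that is invariant under all coordinate reflections.

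\subsection{The SDI algorithm}

A split of $X_j$ at $z$ creates daughter nodes with sizes $N_L,N_R$ and response means $\overline Y_L,\overline Y_R$. Its impurity reduction and the population analogue are
$$
\widehat\Delta_j(z)=\frac{N_LN_R}{n^2}(\overline Y_L-\overline Y_R)^2,\qquad
\Delta_j(z)=\frac{\Cov^2(Y,\one(X_j\le z))}{\PP(X_j\le z)\PP(X_j>z)}.
$$
The first is the second evaluated at the empirical distribution. A split with an empty side has value zero. For $0\le\alpha\le1/2$, let
$$
\widehat\Delta_j^\alpha=\max_{z:\ \min(N_L,N_R)\ge\alpha n}\widehat\Delta_j(z),\qquad
\Delta_j^\alpha=\sup_{z:\ \alpha\le\PP(X_j\le z)\le1-\alpha}\Delta_j(z).
$$
We rank the variables by $\widehat\Delta_j^\alpha$. The algorithm of \cite{KT} is the case $\alpha=0$. A subscript $(k)$ denotes the $k$th largest value over $j$. By the Cauchy--Schwarz inequality, $\Delta_j^\alpha\le\Var(f_j)\le\sigma_g^2$.

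\section{Preliminaries}\label{prelim}

Our first tool limits how many marginals of a log-concave measure can be changed by conditioning on one event.

\begin{theorem}\label{concentration}
Let $\bX$ have a log-concave law $\mu$, and let $\lambda$ be the largest eigenvalue of its correlation matrix.
\begin{enumerate}
\item[(a)] If $\nu$ is a probability measure with $\nu\le e^L\mu$ and $L\ge1$, then the coordinate marginals satisfy
$$
\sum_{j=1}^p\|\nu_j-\mu_j\|_1^2\le C\lambda L^2.
$$
\item[(b)] If $h_1,\dots,h_p$ are measurable functions with $\sum_j\|h_j\|_\infty^2\le1$, then
$$
\E\exp\Big(\frac{1}{C\sqrt\lambda}\Big|\sum_{j=1}^p\big(h_j(X_j)-\E h_j(X_j)\big)\Big|\Big)\le2.
$$
\end{enumerate}
\end{theorem}

\begin{remark}
The exponential tail cannot be made Gaussian. Let $X_j=U_j+W/\sqrt p$, with independent $U_j$ uniform on $[-1,1]$ and $W$ Laplace. Then $\lambda\le C$, and the conditional mean of $p^{-1/2}\sum_j\mathrm{sign}(X_j)$ given $W$ equals $W$ whenever $|W|\le\sqrt p$.
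\end{remark}

\begin{remark}
The proof uses the KLS theorem, currently available in preprints \cite{BKL,BK}, only through \eqref{kls} below. With the published estimate of \cite{K23} in its place, all our upper bounds hold with $\lambda\log(ep)$ instead of $\lambda$.
\end{remark}

\begin{proof}[Proof sketch of Theorem \ref{concentration}]
Let $x+D(x)$ be the Brenier map from $\mu$ to $\nu$. The Monge--Amp\`ere equation bounds a trace functional of $\nabla D$ by $L$, with no dependence on $p$. This use of transport follows Cordero-Erausquin \cite{CE}; see also \cite{EK}. We must then compare the laws of $X_j+D_j(\bX)$ and $X_j$ in total variation, charging only the $j$th term of the trace.

Integrating by parts along the $j$th axis would cost a factor that grows with the dimension. Instead we cut $\mu$ into one-dimensional needles \cite{K17}, on each of which $X_j$ has the same quartile $b$, and contract every needle towards the hyperplane $x_j=b$. This controls the difference of the two laws with the weight $X_j-b$. Subtracting the results for the two quartiles removes the weight. Localization and integration by parts were used for total variation bounds on polynomials of log-concave vectors in \cite{Kosov}. The full proof is in Appendix \ref{app-concentration}.
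\end{proof}

The second tool passes from the population to the sample. It is a routine truncation argument, given in Appendix \ref{app-sampling}.

\begin{lemma}\label{sampling}
Suppose that each $X_j$ has a continuous distribution and that $\|Y-\E Y\|_{L^q}\le B$ for some $q\in(2,\infty]$. For $\eta\in(0,1)$, put
$$
\xi_n=CB\eta^{-1/q}\Big(\frac{\log(2np/\eta)}{n}\Big)^{1/2-1/q}.
$$
With probability at least $1-\eta$, for all $j$ and all $\alpha\in[0,1/4]$,
\begin{equation}\label{sandwich}
\sqrt{\Delta_j^{2\alpha}}-\xi_n\le\sqrt{\widehat\Delta_j^\alpha}\le\sqrt{\Delta_j^{\alpha/2}}+\xi_n.
\end{equation}
\end{lemma}

\section{SDI for linear models}\label{linear}

In a Gaussian linear model, a variable whose correlation with the response is $a$ has an impurity reduction of order $a^2$. For other log-concave designs it can be of order $a$. Let $W,W',U_1,\dots,U_k$ be independent and uniform on $[-1,1]$, and consider
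\begin{equation}\label{model}
\bX=(W,\ W',\ U_1+aW,\ \dots,\ U_k+aW),\qquad Y=W+\beta W'+\varepsilon,
\end{equation}
where $a,\beta\in(0,1]$. The design is uniform on a parallelepiped, so it is log-concave. The last $k$ variables are irrelevant. Both $\sigma_g^2$ and $\calE$ lie between two positive universal constants.

\begin{theorem}[SDI can be quadratically worse than SIS]\label{lower}
Let $\Lambda\ge3$.
\begin{enumerate}
\item[(a)] For each $k\ge1$, there is a model \eqref{model} with $\lambda\le\Lambda$ such that, for all $\alpha\in[0,1/2]$,
$$
\Delta_{(k)}^\alpha\ge c\min\big\{1,\ \sqrt{\Lambda/k},\ \Lambda/(\alpha k)\big\}.
$$
\item[(b)] For each $\alpha\in[0,1/4]$ and $\delta\in(0,1/36]$, there is a model \eqref{model} with $\lambda\le\Lambda$ and $\min_{j\in\calS}\Delta_j^{2\alpha}=\delta$ that has the following property. If $\delta\ge25\xi_n^2$, then on the event \eqref{sandwich} at least
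$$
c\Lambda\min\big\{\delta^{-2},\ (\alpha\delta)^{-1}\big\}
$$
irrelevant variables outrank $W'$. If $\alpha=0$ and $\delta<1/324$, the population correlations nevertheless rank the two relevant variables first.
\end{enumerate}
\end{theorem}

\begin{proof}
Three times the covariance matrix of $\bX$ equals $\mathrm{diag}(0,1,\dots,1)+uu^\top$, where $u=(1,0,a,\dots,a)$. Its diagonal entries are at least one, so $\lambda\le2+ka^2$.

Let $X_j$ be irrelevant. Put $\pi=\max\{a/2,\alpha\}$ and $z=1-2\pi\in[0,1-a]$. Then $\PP(X_j>z\mid W,W')=\pi+aW/2$. Hence $\PP(X_j>z)=\pi$ and $\Cov(Y,\one(X_j>z))=a/6$, which gives
\begin{equation}\label{proxy}
\Delta_j^\alpha\ge\frac{a^2}{36\pi}=\min\Big\{\frac a{18},\ \frac{a^2}{36\alpha}\Big\}.
\end{equation}
Part (a) follows by taking $a^2=\min\{1,(\Lambda-2)/k\}$.

For (b), note that the best split of $W$ or $W'$ is at zero, with value $1/4$ or $\beta^2/4$ respectively. Take
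$$
\beta^2=4\delta,\qquad a=\max\{36\delta,\ 12\sqrt{\alpha\delta}\}\le1,\qquad k=\lfloor(\Lambda-2)/a^2\rfloor\ge\Lambda/(6a^2).
$$
By \eqref{proxy}, every irrelevant variable has $\Delta_j^{2\alpha}\ge2\delta$. Since $\sqrt{2\delta}-\xi_n>\sqrt\delta+\xi_n$, all $k$ of them outrank $W'$ on the event \eqref{sandwich}.

Finally, $\rho^2(X_j,Y)\Var(Y)$ equals $1/3$ for $W$ and $4\delta/3$ for $W'$. For the other variables it is at most $a^2/3$, which is $432\delta^2$ when $\alpha=0$.
\end{proof}

The offending split isolates a thin layer at the edge of the range of $X_j$, which can be reached mainly when $W$ is large. The familiar end-cut preference of CART \cite{BFOS,Ishwaran} is driven by noise. The effect here is present in the population, so more data do not remove it.

\section{SDI for nonparametric models}\label{general}

We now show that no log-concave design and no regression function does worse than \eqref{model}, up to constants.

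\subsection{Assumptions}

\begin{assumption}[Log-concave design]\label{a-design}
The law of $\bX$ is log-concave, and no coordinate is constant.
\end{assumption}

\begin{assumption}[Slightly more than two moments]\label{a-moment}
The quantity $\calE$ is finite.
\end{assumption}

\subsection{Discussion of the assumptions}

Jensen's inequality gives $\calE\le C_q\|\bar g\|_{L^q}^2$ for every $q>2$, with $C_q$ depending only on $q$. In a linear model $\bar g$ is itself log-concave, so $\calE\le C\sigma_g^2$. The next proposition, proved in Appendix \ref{app-necessary}, shows that log-concavity cannot simply be dropped and that $\calE$ cannot be replaced by $\sigma_g^2$.

\begin{proposition}\label{necessary}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] There is a design with $\lambda=1$, and a function $|g|\le2$ of one variable, such that $\Delta_j^0\ge c$ for every $j$.
\item[(b)] There is a log-concave design with $\lambda\le25$, and a sequence of functions $g$ of one variable, along which $\Delta_j^0/\sigma_g^2\to1$ for every $j$.
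\end{enumerate}
\end{proposition}

\subsection{Theory for variable ranking}

The following theorem takes the place of \eqref{gaussian}.

\begin{theorem}\label{population}
Under Assumptions \ref{a-design} and \ref{a-moment},
\begin{equation}\label{squares}
\sum_{j=1}^p(\Delta_j^0)^2\le\sum_{j=1}^p\big(\Var(f_j)\big)^2\le C\lambda\calE^2.
\end{equation}
Under Assumption \ref{a-design} alone, for every $\alpha\in(0,1/2]$,
\begin{equation}\label{leaves}
\sum_{j=1}^p\Delta_j^\alpha\le\frac{C\lambda\sigma_g^2}{\alpha}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch of Theorem \ref{population}]
By duality, Theorem \ref{concentration}(b) bounds the sum of the squared $L^1$ norms of the centered marginal projections of any function. This gives \eqref{leaves}. For \eqref{squares}, we apply the same bound to $(|\bar g|-t)_+$ and integrate over $t$. See Appendix \ref{app-main}.
\end{proof}

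\begin{remark}
Applying a measurable function to $X_j$ cannot increase the $L^1$ or $L^2$ norm of its centered marginal projection. The proof therefore also covers variables that are arbitrary coordinatewise transformations of a latent log-concave vector, such as discretizations. In that case $\lambda$ refers to the latent vector.
\end{remark}

Our main finite sample result bounds the whole elbow plot and the position of every relevant variable in it.

\begin{theorem}\label{sample}
Suppose that Assumption \ref{a-design} and the moment condition of Lemma \ref{sampling} hold, and let $\alpha\in[0,1/4]$. With probability at least $1-\eta$, for all $k\le p$,
\begin{equation}\label{elbow}
\widehat\Delta_{(k)}^\alpha\le C\min\Big\{\sigma_g^2,\ \calE\sqrt{\frac\lambda k},\ \frac{\lambda\sigma_g^2}{\alpha k}\Big\}+2\xi_n^2.
\end{equation}
If $\delta=\min_{j\in\calS}\Delta_j^{2\alpha}$ is at least $25\xi_n^2$, then on the same event every relevant variable has rank at most
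\begin{equation}\label{rank}
C\lambda\min\Big\{\frac{\calE^2}{\delta^2},\ \frac{\sigma_g^2}{\alpha\delta}\Big\}.
\end{equation}
\end{theorem}

By Theorem \ref{lower}, the first term of \eqref{elbow} and the bound \eqref{rank} have the optimal dependence on $\lambda$, $\alpha$, $k$ and $\delta$. This establishes \eqref{profile}.

\subsection{Minimum signal strengths}

For a bounded response, the condition $\delta\ge25\xi_n^2$ reads $n\gtrsim B^2\delta^{-1}\log(np/\eta)$. For fixed $\delta$ and any $q>2$, it permits $p=\exp(o(n))$.

The signal can also be expressed through $v=\min_{j\in\calS}\Var(f_j)$, because the lower bounds in \cite{KT} do not use partial orthogonality. For bounded $g$, sub-Gaussian noise and monotone relevant projections, their Proposition 2 gives $\widehat\Delta_j^0\gtrsim v/\log n$ for $j\in\calS$ with high probability. By \eqref{elbow}, a list of length $O(\lambda\calE^2v^{-2}\log^2n)$ then contains $\calS$, provided $v\ge C\xi_n^2\log n$.

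\section{Comparing SDI with other screening methods}\label{compare}

\paragraph{\textit{Model size for SIS}}
Let $X_j$ be log-concave with unit variance and distribution function $F$. Then
$$
|\Cov(X_j,Y)|=\Big|\int\Cov(\one(X_j>z),Y)\,dz\Big|\le\sqrt{\Delta_j^0}\int\sqrt{F(1-F)}\le C\sqrt{\Delta_j^0}.
$$
So SDI detects every signal that SIS detects. Suppose each of $s$ relevant variables has squared correlation at least of order $1/s$ with the response, and that $\lambda$, $\Var(Y)$ and $\calE$ are of constant order. Then SIS needs a list of length $O(s)$, and by \eqref{gaussian} so does SDI under a Gaussian design. Under a log-concave design SDI needs $O(s^2)$. By Theorem \ref{lower}, a signal of size $1/s$ can be outranked that many times.

\paragraph{\textit{Model size for NIS}}
The population score of NIS is the variance of a projection of $Y$ onto functions of $X_j$, so it is at most $\Var(f_j)$. By \eqref{squares}, at most $C\lambda\calE^2/\delta^2$ variables score above $\delta$, whatever the basis and the number of terms. This cannot be deduced from a bound on the nonlinear eigenvalues of \cite{FFS,GZ} that is uniform over bases. In Proposition \ref{necessary}(b), transformations of the coordinates have a correlation matrix with largest eigenvalue arbitrarily close to $p$, although $\lambda\le25$.

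\section{Discussion and conclusion}\label{conclusion}

Under a log-concave design, the correlation matrix does force the ranked impurity reductions to fall, but only at the square root of the Gaussian rate. A minimum node size proportional to $n$ recovers the Gaussian rate. Its price is that it can miss relevant variables whose effect lies in their tails.

We have not tracked constants. We also do not know whether the logarithm in $\calE$ can be replaced by a more slowly growing function; Proposition \ref{necessary} shows only that it cannot be removed. Finally, our results concern scores that depend on one variable at a time, and we leave open the corresponding count for the mean decrease in impurity of a deep multivariate tree.

\appendix

\section{Proof of Theorem \ref{concentration}}\label{app-concentration}

\subsection{Cited results}

\textit{The KLS theorem.} If $\bX$ is log-concave with covariance matrix of norm at most $\lambda$, then for every Lipschitz $F$ and every $1$-Lipschitz $G$,
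\begin{equation}\label{kls}
\E|F-\E F|\le C\sqrt\lambda\,\E|\nabla F|,\qquad \PP(|G-\E G|>t)\le2e^{-ct/\sqrt\lambda}.
\end{equation}
The Poincar\'e form is \cite[Theorem 1.1]{BKL}. Its equivalence with both statements is in \cite{Milman}.

\textit{Needle decomposition} \cite[Theorems 1.2 and 1.5]{K17}. Let $\mu$ be a probability measure with a smooth positive log-concave density on a ball in $\R^p$, $p\ge2$. Let $\psi$ be bounded and measurable with $\int\psi\,d\mu=0$. Then there are a $1$-Lipschitz function $\varphi$ and a representation $\mu=\int\mu_\gamma\,d\Pi(\gamma)$ as a mixture of probability measures, with the following properties for almost every $\gamma$. First, $\int\psi\,d\mu_\gamma=0$. Second, $\mu_\gamma$ is either a point mass or has a log-concave density on a segment along which $\varphi$ is affine with slope $\pm1$.

\textit{Regularity of transport} \cite{Caffarelli,Urbas}. The Brenier map between two smooth positive probability densities on a closed ball is the gradient of a convex function, and it is $C^1$ up to the boundary.

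\textit{One-dimensional estimates} \cite{Bobkov,LV}. A log-concave density $w$ with mean $m$ and standard deviation $\tau$ satisfies $w\le1/\tau$ and $w(r)\le C\tau^{-1}e^{-c|r-m|/\tau}$. Its composition with its quantile function is concave. If zero is the lower or upper quartile, then $|m|\le2\tau$ by Chebyshev's inequality, and these facts give
\begin{equation}\label{oned}
w(0)\ge\|w\|_\infty/4,\qquad r^2w(r)\le C\tau e^{-c|r|/\tau}.
\end{equation}

\subsection{Reduction to the smooth case}

We prove (a) first. We may assume $p\ge2$ and scale the coordinates to have unit variance. Convolve $\mu$ and $\nu$ with the same Gaussian of small variance, and condition both on a large closed ball $\Omega$. The new measures satisfy $\nu\le e^{L+1}\mu$ once the ball is large enough. They can be made to converge weakly to the old ones, with convergence of the covariance of $\mu$. The distance $\|\cdot\|_1$ is weakly lower semicontinuous.

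After changing $L$ and $\lambda$ by factors of at most two, we may therefore assume the following. The density of $\mu$ is $e^{-V}$, with $V$ smooth and convex on $\Omega$. The density of $\nu\le e^L\mu$ is smooth and positive on $\Omega$. The covariance matrix of $\mu$ has norm at most $\lambda$ and diagonal entries at least $1/2$. Expectations below are taken under $\mu$.

\subsection{Estimates for the transport map}

Let $T(x)=x+D(x)$ be the Brenier map from $\mu$ to $\nu$. The matrix $A=\nabla D$ is symmetric, with eigenvalues greater than $-1$. Define
$$
\Gamma_j=\langle A^2(2I+A)^{-1}e_j,e_j\rangle\ge0,\qquad\Gamma=\sum_j\Gamma_j.
$$
Since $\|A\|_{\HS}^2\le(2+\|A\|_{\HS})\Gamma$, we have $\|A\|_{\HS}\le2+\Gamma$.

\begin{lemma}\label{transport}
There is a number $0<Q\le C\sqrt\lambda L$ such that, with $R=(|D|-Q)_+$,
$$
\E\Gamma\le2L,\qquad\E|D|\le C\sqrt\lambda L,\qquad\E\big[R\|A\|_{\HS}\big]\le C\sqrt\lambda L.
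$$
\end{lemma}

\begin{proof}
The change of variables formula and $\nu\le e^L\mu$ give
\begin{equation}\label{ma}
V(T(x))-V(x)-\log\det(I+A(x))\le L.
\end{equation}
For $t>-1$ we have $t-\log(1+t)\ge t^2/(2(2+t))$. Together with the convexity of $V$, this turns \eqref{ma} into
$$
\Gamma/2\le L+\mathrm{div}\,D-\langle\nabla V,D\rangle.
$$
Multiply by a Lipschitz function $F\ge0$ and integrate by parts against $e^{-V}$. The boundary term is nonpositive because $T$ maps $\Omega$ into itself. Hence
\begin{equation}\label{weighted}
\E[F\Gamma]\le2L\,\E F-2\,\E\langle\nabla F,D\rangle.
\end{equation}
Taking $F=1$ proves the first claim.

The vector $\E D$ is the difference between the means of $\nu$ and $\mu$. The tail bound in \eqref{kls} for linear functions, combined with $\nu\le e^L\mu$, gives $|\E D|\le C\sqrt\lambda L$. Next apply the first inequality of \eqref{kls} to $\langle D,y\rangle$ and average over a standard Gaussian vector $y$. This yields
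$$
\E|D-\E D|\le C\sqrt\lambda\,\E\|A\|_{\HS}\le C\sqrt\lambda(2+2L),
$$
which proves the second claim.

For the third, we need the tail of $|D|$. We use the midpoint map $m(x)=x+D(x)/2$ of McCann's interpolation \cite{McCann}. It is injective, and $\det(I+A/2)\ge\det(I+A)^{1/2}$. By \eqref{ma}, the density of $m(\bX)$ at the point $m(x)$ is
$$
\frac{e^{-V(x)}}{\det(I+A/2)}\le e^{L/2}e^{-(V(x)+V(T(x)))/2}\le e^{L/2}e^{-V(m(x))}.
$$
Monotonicity of $T$ gives $|D(x)-D(x')|\le2|m(x)-m(x')|$. So $|D|=\Phi\circ m$ for some $2$-Lipschitz function $\Phi\ge0$ on $\R^p$. With $d=\E\Phi(\bX)$, the tail bound in \eqref{kls} now implies
$$
\PP\big(\big||D|-d\big|>t\big)\le2e^{L/2-ct/\sqrt\lambda}.
$$
Thus $\E\big(\big||D|-d\big|-t_0\big)_+\le C\sqrt\lambda$ for a suitable $t_0=C\sqrt\lambda L$. In particular $d\le\E|D|+t_0+C\sqrt\lambda$. Setting $Q=d+t_0$, we obtain $Q\le C\sqrt\lambda L$ and $\E R\le C\sqrt\lambda$.

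Since $A\succeq-I$, almost everywhere
$$
\langle\nabla R,D\rangle=\one(|D|>Q)\frac{\langle AD,D\rangle}{|D|}\ge-|D|.
$$
Using \eqref{weighted} with $F=R$, we conclude that
$$
\E\big[R\|A\|_{\HS}\big]\le2\E R+\E[R\Gamma]\le(2+2L)\E R+2\E|D|\le C\sqrt\lambda L.\qedhere
$$
\end{proof}

\subsection{An estimate on one needle}

\begin{lemma}\label{needle}
Let $w$ be a log-concave density on a bounded interval, with lower or upper quartile at zero. Let $u$ be $C^1$ on the closed interval, and let $h$ be continuous with $|h|\le1$. For all real $b$ and $\theta$,
$$
\Big|\int\theta r\,\big[h(b+\theta r+u(r))-h(b+\theta r)\big]w(r)\,dr\Big|\le6\int|u|w+2\int|ru'|w.
$$
\end{lemma}

\begin{proof}
For $0<t<1$, log-concavity and \eqref{oned} give $w((1-t)r)\ge w(r)^{1-t}w(0)^t\ge4^{-t}w(r)$. So for every Lipschitz $F\ge0$,
$$
\int F((1-t)r)w(r)\,dr\le\frac{4^t}{1-t}\int Fw.
$$
The two sides agree at $t=0$. Comparing derivatives there gives
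\begin{equation}\label{contract}
-\int rF'w\le(1+\log4)\int Fw\le3\int Fw.
\end{equation}
Let $G(r)=\int_{b+\theta r}^{b+\theta r+u(r)}h(y)\,dy$, so that $|G|\le|u|$. Applying \eqref{contract} to $F=|u|+G$ and to $F=|u|-G$ yields
$$
\Big|\int rG'w\Big|\le6\int|u|w+\int|ru'|w.
$$
The lemma follows from the identity
$$
\theta\big[h(b+\theta r+u)-h(b+\theta r)\big]=G'-u'\,h(b+\theta r+u).\qedhere
$$
\end{proof}

\subsection{Proof of part (a)}

Fix $j$ and a continuous $h$ with $|h|\le1$. Let $b$ be the lower or upper quartile of $X_j$. Apply the needle decomposition with $\psi(x)=\one(x_j\le b)-\PP(X_j\le b)$.

Almost every needle has mass $1/4$ on one side of the hyperplane $x_j=b$ and $3/4$ on the other. We can therefore parametrize it as $x^*+r\omega$, where $x_j^*=b$, $|\omega|=1$ and $\omega_j>0$. The density $w$ of $r$ has a quartile at zero. Its variance is $\tau_\gamma^2=\Var_{\mu_\gamma}(\varphi)$, so by \eqref{kls},
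\begin{equation}\label{length}
\int\tau_\gamma^2\,d\Pi(\gamma)\le\Var_\mu(\varphi)\le C\lambda.
\end{equation}

On this needle, apply Lemma \ref{needle} with $\theta=\omega_j$ and $u(r)=D_j(x^*+r\omega)$. Then $u'=\langle Ae_j,\omega\rangle$. We split $\int|ru'|w$ according to the set
$$
J=\{r:|D(x^*+r\omega)|\le|r|+Q\}.
$$
Outside $J$ we have $|r|\le R$, and so $\int_{J^c}|ru'|w\le\int R|Ae_j|\,d\mu_\gamma$.

On $J$ we use the increasing function $\zeta(r)=2r+\langle D(x^*+r\omega),\omega\rangle$, whose derivative is $\langle(2I+A)\omega,\omega\rangle$. By the Cauchy--Schwarz inequality,
$$
(u')^2=\big\langle(2I+A)^{-1/2}Ae_j,\ (2I+A)^{1/2}\omega\big\rangle^2\le\Gamma_j\,\zeta'.
$$
For $r\in J$ we have $|r|\ge(|\zeta(r)|-Q)_+/3$. Hence \eqref{oned} and the substitution $y=\zeta(r)$ give
$$
\int_Jr^2w\,\zeta'\,dr\le C\tau_\gamma\int_\R e^{-c(|y|-Q)_+/\tau_\gamma}\,dy\le C\tau_\gamma(Q+\tau_\gamma).
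$$
A second application of Cauchy--Schwarz shows that
$$
\int_J|ru'|w\le C\Big(\tau_\gamma(Q+\tau_\gamma)\int\Gamma_j\,d\mu_\gamma\Big)^{1/2}.
$$

By \eqref{length} and the bound on $Q$, we have $\int\tau_\gamma(Q+\tau_\gamma)\,d\Pi\le C\lambda L$. Averaging over the needles therefore gives
\begin{equation}\label{quartile}
\big|\E\big[(X_j-b)\big(h(T_j(\bX))-h(X_j)\big)\big]\big|\le C\kappa_j,
\end{equation}
where
$$
\kappa_j=\E|D_j|+\E\big[R|Ae_j|\big]+\sqrt{\lambda L\,\E\Gamma_j}.
$$
The density of $X_j$ is at most $\sqrt2$, so its two quartiles are at least $1/3$ apart. Subtracting the two expectations in \eqref{quartile} and taking the supremum over $h$, we find $\|\nu_j-\mu_j\|_1\le C\kappa_j$. Finally, Minkowski's inequality and Lemma \ref{transport} give
$$
\Big(\sum_j\kappa_j^2\Big)^{1/2}\le\E|D|+\E\big[R\|A\|_{\HS}\big]+\sqrt{\lambda L\,\E\Gamma}\le C\sqrt\lambda L.
$$
This proves (a).

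\subsection{Proof of part (b)}

Let $H=\sum_j(h_j(X_j)-\E h_j(X_j))$. Suppose that $\PP(H>t)=e^{-\ell}>0$, and let $\nu$ be the law of $\bX$ given $H>t$. Then $\nu\le e^\ell\mu$, and part (a) gives
$$
t\le\int H\,d\nu\le\sum_j\|h_j\|_\infty\|\nu_j-\mu_j\|_1\le C\sqrt\lambda\,(1+\ell).
$$
Thus $\PP(H>t)\le\exp(1-t/(C\sqrt\lambda))$, and the same holds for $-H$. Integrating these tails and enlarging $C$ proves (b). \qed

\section{Proof of Lemma \ref{sampling}}\label{app-sampling}

Assume $\E Y=0$, and write $\E_n$ for the empirical mean. Put $x=\log(2np/\eta)/n\ge1/n$ and $M=B(\eta x)^{-1/q}$, so that $\xi_n=CM\sqrt x$. Let $Y'=Y\one(|Y|\le M)$. Then $\E(Y-Y')^2\le\eta M^2x$. By Markov's inequality, $\E_n(Y-Y')^2\le2M^2x$ with probability at least $1-\eta/2$.

The square root of an impurity reduction is a seminorm of the response, and it is bounded by the corresponding population or empirical $L^2$ norm. Replacing $Y$ by $Y'$ therefore changes each square root in \eqref{sandwich} by at most $2M\sqrt x$. We work with $Y'$ from now on.

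Let $Z$ be one of $1$, $Y'_+/M$ and $Y'_-/M$. Let $J$ be an event of the form $\{X_j\le z\}$ or $\{X_j>z\}$, with $z$ possibly infinite. With probability at least $1-\eta/2$,
\begin{equation}\label{bernstein}
|\E_nZ\one_J-\E Z\one_J|\le C\big(\sqrt{x\PP(J)}+x\big)\quad\text{for all such }Z\text{ and }J.
\end{equation}
Indeed, Bernstein's inequality and a union bound give this when $\PP(J)$ is a multiple of $1/n$. Monotonicity in $J$ extends it to the remaining events.

Fix a split, and let $J$ be its less likely side. Write $\pi=\PP(J)\le1/2$ and $\widehat\pi=\E_n\one_J$, and let $C_1$ be a large universal constant.

If $\pi\le C_1x$, then $\Delta_j(z)\le4M^2\pi$ and $\widehat\Delta_j(z)\le4M^2\widehat\pi$. Both are at most $CM^2x$, so such a split cannot violate \eqref{sandwich}.

If $\pi>C_1x$, then $|\widehat\pi-\pi|\le C\sqrt{x\pi}\le\pi/2$. Hence $\min\{\widehat\pi,1-\widehat\pi\}\in[\pi/2,2\pi]$, and
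$$
\frac{\widehat\pi(1-\widehat\pi)}{\pi(1-\pi)}=1+O\big(\sqrt{x/\pi}\big).
$$
The covariance of $Y'$ and $\one_J$ is at most $2M\pi$ in absolute value. By \eqref{bernstein}, its empirical version differs from it by at most $CM\sqrt{x\pi}$. It follows that $|\widehat\Delta_j(z)^{1/2}-\Delta_j(z)^{1/2}|\le CM\sqrt x$. Taking suprema over admissible splits proves \eqref{sandwich}. \qed

\section{Proof of Proposition \ref{necessary}}\label{app-necessary}

Write $k=p-1$ and index the variables by $0,\dots,k$.

For (a), let $X_0$ be uniform on $[1,2]$ and let $X_j=X_0U_j$, where the $U_j$ are uniform on $[-1,1]$ and independent of each other and of $X_0$. The variables are uncorrelated. Take $g=X_0$. For $j\ge1$, the probability $\PP(X_j>1\mid X_0)=(1-1/X_0)/2$ is strictly increasing in $X_0$. So $\Delta_j(1)$ is a positive number that depends on neither $j$ nor $p$. The same is clearly true of $\Delta_0^0$.

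For (b), let $(W,U)\in\R\times[-1,1]^k$ have density proportional to
$$
\exp\Big(-\frac{w^2}{2(2-\|u\|_\infty)}\Big).
$$
This is log-concave, because $w^2/y$ is jointly convex and nonincreasing in $y>0$, while $2-\|u\|_\infty$ is concave. The density of $U$ is proportional to $\sqrt{2-\|u\|_\infty}$, and given $U$ the variable $W$ is $\mathcal N(0,2-\|U\|_\infty)$. By symmetry the coordinates are uncorrelated, with $1\le\Var(W)\le2$ and $1/5\le\Var(U_j)\le1$.

Set $X_0=W$ and $X_j=U_j+W/\sqrt k$. The covariance matrix has norm at most $5$ and diagonal entries at least $1/5$, so $\lambda\le25$. Take $g=\one(X_0>t)$ and let $t\to\infty$. The events $\{X_0>t\}$ and $\{X_j>t/\sqrt k\}$ all lie between the two events
$$
E_\pm=\{W>t\pm\sqrt k\|U\|_\infty\}.
$$
Since $\PP(E_-)\to0$, it suffices to prove $\PP(E_+)/\PP(E_-)\to1$. The correlation between $g$ and each of these stumps then tends to one.

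Let $\Psi$ be the standard normal tail function and $z_\pm(y)=(t\pm\sqrt ky)/\sqrt{2-y}$. Then $\PP(E_\pm)=\E\Psi(z_\pm(\|U\|_\infty))$. For $t\ge10\sqrt k$ and $y\in[0,1]$, we have $z_\pm(y)\ge t(1+y/8)/\sqrt2$. The inequality $\Psi(z+d)\le e^{-zd}\Psi(z)$, valid for $z,d\ge0$, then gives
$$
\Psi(z_\pm(y))\big/\Psi(t/\sqrt2)\le e^{-t^2y/16}.
$$
When $y=y'/t^2$ with $y'$ fixed, the ratio on the left tends to $e^{-y'/8}$ for both signs. Rescale $u$ by $t^2$ and apply dominated convergence. The two quantities $t^{2k}\PP(E_\pm)/\Psi(t/\sqrt2)$ then have the same finite positive limit, as required. \qed

\section{Proof of Theorems \ref{population} and \ref{sample}}\label{app-main}

\begin{proof}[Proof of Theorem \ref{population}]
We may assume $\E g=0$ and $\sigma_g=1$. For an integrable random variable $Z$, put
$$
N_j(Z)=\E\big|\E[Z\mid X_j]-\E Z\big|,\qquad N(Z)=\Big(\sum_jN_j(Z)^2\Big)^{1/2}.
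$$
If $N(Z)>0$, take $h_j=(N_j(Z)/N(Z))\,\mathrm{sign}(\E[Z\mid X_j]-\E Z)$ and $H=\sum_j(h_j-\E h_j)$. Then $N(Z)=\E[ZH]$. By Theorem \ref{concentration}(b), $\E e^{|H|/K}\le2$ with $K=C\sqrt\lambda$. In particular $\E H^2\le2K^2$, and taking $Z=g$ gives
\begin{equation}\label{l1}
\sum_j(\E|f_j|)^2=N(g)^2\le2K^2.
\end{equation}
Since $|\Cov(Y,\one(X_j\le z))|\le\E|f_j|$, we have $\Delta_j^\alpha\le2(\E|f_j|)^2/\alpha$. This proves \eqref{leaves}.

For $Z\ge0$ and $b>0$, Young's inequality $zy\le z\log_+(z/b)+be^y$, applied with $y=|H|/K$, gives
\begin{equation}\label{young}
N(Z)\le K\big(\E[Z\log_+(Z/b)]+2b\big).
\end{equation}
Use this with $Z_t=(|g|-t)_+$ and $b=(1+t)^{-2}$, for $t\ge0$. Wherever $Z_t>0$, we have $Z_t/b\le(1+|g|)^3$. Therefore
\begin{equation}\label{layers}
\int_0^\infty N(Z_t)\,dt\le K\Big(\frac32\E\big[g^2\log(1+|g|)\big]+2\Big)\le CK\calE.
\end{equation}
On the other hand, $\E[Z_t\mid X_j]\ge|f_j|-t$ and $\E Z_t\le1$. So $N_j(Z_t)\ge\E(|f_j|-1-t)_+$. Integrating over $t$ and using $y^2\le2|y|+(|y|-1)_+^2$, we obtain
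$$
\Var(f_j)\le2\E|f_j|+2\int_0^\infty N_j(Z_t)\,dt.
$$
Take Euclidean norms over $j$. Minkowski's inequality, \eqref{l1} and \eqref{layers} then prove \eqref{squares}, since $\calE\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sample}]
Theorem \ref{population} and the bound $\Delta_j^{\alpha/2}\le\Delta_j^0\le\sigma_g^2$ give
$$
\Delta_{(k)}^{\alpha/2}\le C\min\big\{\sigma_g^2,\ \calE\sqrt{\lambda/k},\ \lambda\sigma_g^2/(\alpha k)\big\}.
$$
On the event \eqref{sandwich}, we have $\widehat\Delta_j^\alpha\le2\Delta_j^{\alpha/2}+2\xi_n^2$ for every $j$. This proves \eqref{elbow}.

Now suppose $\xi_n\le\sqrt\delta/5$. Every relevant variable has $(\widehat\Delta_j^\alpha)^{1/2}\ge4\sqrt\delta/5$. Any variable that scores at least this much has $(\Delta_j^{\alpha/2})^{1/2}\ge3\sqrt\delta/5$. By \eqref{squares} and \eqref{leaves}, the number of such variables is at most \eqref{rank}.
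\end{proof}

\end{document}
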